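# Primal-dual methods with learned operators for nonsmooth optimal control problems: enlarged step sizes and the limits of pre-training

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many PDE solves pre-training can save in convex nonsmooth optimal control problems with a linear state equation $y=Su$ and regularization parameter $\alpha$. Given surrogates of $S$ and $S^*$, possibly nonlinear, with error at most $\eta$ times the norm of the input, a corrected primal-dual method reaches any accuracy $\varepsilon$ with $O((1+\eta/\sqrt\alpha)\log(1/\varepsilon))$ solves. Our main result is a lower bound for every architecture and training procedure. Consider $N\times N$ operators of norm $\sigma\gg\sqrt\alpha$, for which $O(K)$ solves suffice without learning, where $K=\sigma\alpha^{-1/2}\log(1/\varepsilon)$. A model of $cN^2$ bits, computed from $S$ before the nonsmooth term is specified, still leaves $\Omega(K/\log K)$ solves necessary in the worst case. The bound allows randomization. It assumes solves of finite precision, a general convex nonsmooth term, and a polynomially large $N$. For operators that are smoothing of order $\gamma$, the two results show that the optimal number of solves with $P$ bits is $(\alpha P^\gamma)^{-1/2}\log(1/\varepsilon)$, up to a logarithmic factor, in a polynomial range of sizes below $\alpha^{-1/\gamma}$. For box constraints fixed in advance we prove a weaker bound. It still shows that, on this class, an $\alpha$-independent convergence rate requires of order $\alpha^{-1/\gamma}$ bits, and this many suffice.

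## 1. Introduction

Many optimal control problems governed by a linear partial differential equation (PDE) have the form

$$\min_{u\in U}\ \frac12\|Su-y_d\|^2+\frac\alpha2\|u\|^2+\theta(u).\tag{1.1}$$

Here $U$ and $Y$ are real separable Hilbert spaces, $S:U\to Y$ is a bounded solution operator, $y_d\in Y$, and $\alpha>0$. The functional $\theta:U\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. Let $u^*$ be the solution, and put

$$g=\tfrac\alpha2\|\cdot\|^2+\theta,\qquad w^*=(u^*,Su^*-y_d),\qquad \|(u,p)\|_\alpha^2=\alpha\|u\|^2+\|p\|^2 .$$

Song, Yuan and Yue [24] treat (1.1) by the primal-dual method of [4], which needs one state solve and one adjoint solve per iteration. They propose two accelerations. One enlarges the step sizes $r,s$ to $rs\|S\|^2<(4+2\alpha r)/3$. The other replaces $S$ and $S^*$ by neural operators, and its convergence is left open.

Both accelerations aim at the number of PDE solves. We ask how small this number can be made by a pre-trained model of a given size, however the model is built and used. Throughout, $c$ and $C$ denote small and large positive constants, which are absolute unless stated otherwise.

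### 1.1. State-of-the-art

Without learning, primal-dual methods need $O((1+\|S\|/\sqrt\alpha)\log(1/\varepsilon))$ solves [4]. Lower bounds on the number of products with $S$ and $S^*$ are given in [16, 19, 27], and for randomized methods in [2, 22]. Decay of the spectrum is exploited in [14]. In all these lower bounds the method starts without knowledge of the operator, so they do not apply to pre-trained methods.

Learned solvers for nonsmooth control are developed in [24, 25, 26]. The control error caused by a surrogate is estimated in [11], and neural operators are combined with classical iterations in [29]. Lower bounds on the number of bits needed to represent an operator are known [13], but they do not allow further solves after training.

Lower bounds with preprocessing are studied in cryptography [5, 6, 28]. Their methods trade stored bits against queries through a product, which for $N\times N$ matrices and $k$ queries is at best $N^2/k$. This limitation is real for unconstrained problems. In exact arithmetic, the block Krylov formula of [8] stores the inverse of a generic matrix in $O(N^2/k)$ numbers and applies it with $O(k)$ products.

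Our proof belongs instead to communication complexity. Arjevani and Shamir [1] prove a bound of square-root type on the number of rounds for structurally restricted methods, and they treat unrestricted methods for one round. Dagan, Kur and Shamir [7] prove quadratic space bounds for approximate null vectors. To our knowledge, no earlier lower bound retains the dependence on $\|S\|/\sqrt\alpha$ after a quadratic amount of arbitrary preprocessing.

### 1.2. Enlarging step sizes with learned operators

Let $\sigma\ge\|S\|$ and $\eta>0$. Suppose that two surrogates satisfy

$$\|\mathcal S_s(u)-Su\|\le\eta\|u\|,\qquad\|\mathcal S_a(p)-S^*p\|\le\eta\|p\|\qquad\text{for all }u,p.\tag{1.2}$$

They need not be linear, continuous, or adjoint to each other. Condition (1.2) is uniform, and hence stronger than a small training loss. Put

$$\lambda=\frac\eta{\sqrt\alpha},\qquad h=\frac{\sqrt\alpha}\sigma,\qquad\mu=6\lambda,\qquad m=\Big\lceil\frac\sigma\eta\Big\rceil,\qquad s=\frac1{27\lambda}.$$

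Given $w^k=(u,p)$, solve $y=Su$ and $q=S^*p$. Starting from $(u_0,p_0)=(u,p)$, perform for $i=0,\dots,m-1$

$$\begin{aligned}
u_{i+1}&=\arg\min_v\Big\{g(v)+\big(q+\mathcal S_a(p_i-p),v\big)+\frac{\alpha\mu}2\|v-u\|^2+\frac\alpha{2h}\|v-u_i\|^2\Big\},\\
p_{i+1}&=\frac{y+\mathcal S_s(2u_{i+1}-u_i-u)-y_d+\mu p+p_i/h}{1+\mu+1/h}.
\end{aligned}\tag{1.3}$$

Let $\xi_{i+1}\in\partial g(u_{i+1})$ be the subgradient supplied by the first line. Let $\bar w=(\bar u,\bar p)$ and $\bar\xi$ be the averages over $i=1,\dots,m$. With two more solves, set

$$\bar v=\Big(\frac{\bar\xi+q+S^*(\bar p-p)}\alpha,\ \bar p+y_d-y-S(\bar u-u)\Big),\qquad w^{k+1}=\frac{w^k-s\bar v+2s\bar w}{1+2s}.\tag{1.4}$$

The outer step sizes are $r=s/\alpha$ and $s$. They satisfy $rs\eta^2=27^{-2}$, so they are limited by the error of the surrogates rather than by $\|S\|$.

A *solver of tolerance* $\tau$ returns, for any input $v$, a vector within $\tau\sqrt\alpha\|v\|$ of $Sv$ or of $S^*v$, as requested.

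**Theorem 1.1.** *Assume (1.2). With exact solves, the method (1.3)–(1.4) satisfies*

$$\|w^k-w^*\|_\alpha^2\le\Big(1+\frac{2\sqrt\alpha}{27\eta}\Big)^{-k}\|w^0-w^*\|_\alpha^2 .$$

*If $0<\varepsilon<1$, $w^0=0$ and $\tau\le c\varepsilon/(1+\lambda)$, then $C(1+\lambda)\log(2/\varepsilon)$ solves of tolerance $\tau$ give $\|w^k-w^*\|_\alpha\le\varepsilon\|w^*\|_\alpha$.*

The construction combines the hybrid proximal extragradient step of [23] with the use of a cheap approximate operator, as in [12]. Its main role here is to match the lower bounds below.

### 1.3. Limits of pre-training

A *$(P,k)$-method* has two stages.

- The offline stage sees all of $S$, together with $\alpha$ and $\varepsilon$, and stores $P$ bits.
- The online stage receives these bits, $y_d$ and $\theta$. It calls the solver at most $k$ times and returns $\hat u$.

All other work is free, including forward passes, retraining and arbitrary operations with $\theta$. Both stages are measurable and may share random numbers. The method is *$\varepsilon$-accurate at tolerance $\tau$* on a set of problems if, for each of them and each solver of tolerance $\tau$,

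$$\sqrt\alpha\,\|\hat u-u^*\|\le\varepsilon\|w^*\|_\alpha\quad\text{with probability at least }2/3.\tag{1.5}$$

Fix orthonormal bases of $U$ and $Y$, and let $\Pi_N$ project onto the first $N$ elements. Let $\mathfrak B_N(\sigma)$ be the set of operators with $S=\Pi_NS\Pi_N$ and $\|S\|\le\sigma$.

**Theorem 1.2.** *Let $L=\sigma/\sqrt\alpha\ge C$, $0<\varepsilon\le c$, $0<\tau\le1$, $K=L\log(1/\varepsilon)$, and $N\ge(L\varepsilon^{-1}\log(3/\tau))^C$. Suppose that a $(P,k)$-method is $\varepsilon$-accurate at tolerance $\tau$ for all $S\in\mathfrak B_N(\sigma)$ and all $y_d,\theta$. Then*

$$P\le cN^2\qquad\Longrightarrow\qquad k\ge cK/\log K .$$

By Theorem 1.1, $O(K)$ solves suffice with no stored bits, and $O(\log(1/\varepsilon))$ solves suffice with $O(N^2\log L)$ bits. Thus pre-training saves at most a factor $O(\log K)$ until the model is about as large as the matrix itself.

The hard functionals $\theta$ encode general linear equality constraints, which are revealed after training. For fixed constraints we obtain a weaker bound on $P$.

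**Theorem 1.3.** *Let $L=\sigma/\sqrt\alpha\ge C$, $0<\varepsilon\le L^{-2}$ and $N\ge\varepsilon^{-10}$. Fix $\theta=0$. Alternatively, let $U$ be an $L^2$ space with bounded basis functions, and fix $\theta$ as the indicator of $\{a\le u\le b\}$, with constants $a<0<b$. If a $(P,k)$-method with $P\le\varepsilon^{18}N^2$ is $\varepsilon$-accurate with exact solves for all $S\in\mathfrak B_N(\sigma)$ and all $y_d$, then $k\ge\frac1{16}L\log(1/\varepsilon)$.*

For infinite-dimensional $U,Y$ and $\gamma>0$, consider the smoothing operators

$$\mathfrak S_\gamma=\big\{S:\ \|S(I-\Pi_j)\|\le(j+1)^{-\gamma},\ \|(I-\Pi_j)S\|\le(j+1)^{-\gamma}\ \text{for all }j\ge0\big\}.$$

Up to a constant factor, $H^2$-regular elliptic Dirichlet problems in dimension $d$ belong to $\mathfrak S_{2/d}$, in the eigenbasis of the Laplacian.

**Corollary 1.4.** *Let $L=(\alpha P^\gamma)^{-1/2}$ and $K=L\log(1/\varepsilon)$. On $\mathfrak S_\gamma$ the following hold, with constants depending on $\gamma$.*

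1. *There is a $(P,k)$-method with $k\le C(1+L)\log(2/\varepsilon)$ that is $\varepsilon$-accurate at tolerance $c\varepsilon/(1+L)$ for all $y_d,\theta$.*
2. *If $L\ge C$, $\varepsilon\le c$ and $L\varepsilon^{-1}\log(3/\tau)\le P^c$, then every $(P,k)$-method that is $\varepsilon$-accurate at tolerance $\tau\le1$ for all $y_d,\theta$ has $k\ge cK/\log K$.*
3. *Let $\theta$ be as in Theorem 1.3. For each $C_0$ there are $\varepsilon,c_1>0$ such that, for all small $\alpha$, every $\varepsilon$-accurate method with at most $C_0\log(1/\varepsilon)$ exact solves stores at least $c_1\alpha^{-1/\gamma}$ bits.*

The method in part 1 learns a linear approximation of $S$ and runs (1.3)–(1.4). In the range of part 2, no other use of $P$ bits improves on it by more than a logarithmic factor.

These are worst-case statements over classes of operators. The hard operators of Theorem 1.2 can be realized by diffusion equations with high contrast (Proposition 4.2). Narrower families, such as uniformly elliptic problems with distributed control, can be compressed much better [21].

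### 1.4. Organization

Section 2 proves Theorem 1.1. Section 3 contains the main argument, a lower bound for two parties who try to predict the powers of a product of random rotations. Section 4 deduces Theorem 1.2. Section 5 treats fixed constraints and smoothing operators, and Section 6 concludes.

## 2. Convergence analysis of (1.3)–(1.4)

In this section $U\times Y$ carries the norm $\|\cdot\|_\alpha$ and its inner product. We omit the subscript for pairs. The operator

$$\mathcal M(u,p)=\big((\partial g(u)+S^*p)/\alpha,\ p+y_d-Su\big)$$

is maximal monotone and $1$-strongly monotone, and its zero is $w^*$. As in [9], put $H(u,p)=(u/h-S^*p/\alpha,\ p/h-Su)$. This operator is self-adjoint, and $0\preceq H\preceq(2/h)I$.

Consider one outer iteration from $w=w^k$, with exact solves. Write $w_i=(u_i,p_i)$ and $d_i=w_i-w$, and let

$$v_i=\big((\xi_i+S^*p_i)/\alpha,\ p_i+y_d-Su_i\big)\in\mathcal M(w_i).$$

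The average of $v_1,\dots,v_m$ is $\bar v$. Define

$$D^2=\frac1m\sum_{i=1}^m\|d_i\|^2,\qquad G=-\frac1m\sum_{i=1}^m\langle v_i,d_i\rangle .$$

**Lemma 2.1.** *We have $G\ge3\lambda D^2$ and $\|\bar v\|^2\le54\lambda G$.*

*Proof.* By (1.2), the iteration (1.3) reads

$$v_i+\mu d_i+H(d_i-d_{i-1})+e_i=0,\qquad\|e_i\|\le\lambda(2\|d_i\|+\|d_{i-1}\|).$$

Since $d_0=0$, the root mean square of the $\|e_i\|$ is at most $3\lambda D$. Take the inner product with $d_i$ and average. The inequality $2\langle H(d_i-d_{i-1}),d_i\rangle\ge\|d_i\|_H^2-\|d_{i-1}\|_H^2$ gives

$$G\ge3\lambda D^2+\frac1{2m}\|d_m\|_H^2 .$$

Averaging the identity itself gives $\|\bar v\|\le9\lambda D+\|Hd_m\|/m$. Hence

$$\|\bar v\|^2\le162\lambda^2D^2+\frac4{hm^2}\|d_m\|_H^2\le54\lambda G,$$

because $hm\lambda\ge1$. ∎

*Proof of Theorem 1.1.* Strong monotonicity gives $\langle v_i,w_i-w^*\rangle\ge\|w_i-w^*\|^2$. Averaging yields

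$$\langle\bar v,w-w^*\rangle\ge G+\|\bar w-w^*\|^2.\tag{2.1}$$

By Lemma 2.1 and the choice of $s$,

$$\|w-s\bar v-w^*\|^2\le\|w-w^*\|^2-2s\|\bar w-w^*\|^2 .$$

Convexity of the squared norm now gives $\|w^{k+1}-w^*\|\le\varrho\|w-w^*\|$, where $\varrho=(1+2s)^{-1/2}$. This is the first assertion. We also record that (2.1) and Lemma 2.1 imply $G\le54\lambda\|w-w^*\|^2$, and hence $D\le5\|w-w^*\|$.

Now let the tolerance be $\tau\le2/5$. The errors in $y$ and $q$ amount to adding to $\mathcal M$ a constant vector of norm at most $\tau\|w\|$. The argument above applies to the shifted operator, whose zero $w'$ satisfies $\|w'-w^*\|\le\tau\|w\|$. The last two solves change $w^{k+1}$ by at most $\tau D/2\le\frac52\tau\|w-w'\|$. Therefore

$$\|w^{k+1}-w^*\|\le(\varrho+6\tau)\|w^k-w^*\|+3\tau\|w^*\| .$$

Since $1-\varrho\ge c/(1+\lambda)$, the second assertion follows for $\tau\le\varepsilon(1-\varrho)/12$. ∎

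## 3. A lower bound for two-party protocols

Let $A$ and $B$ be independent Haar matrices in $SO(n)$, and put $W=AB$. Alice knows $A$ and Bob knows $B$. They exchange strings

$$a_1,b_1,a_2,\dots,b_{k-1},a_k$$

of prescribed lengths. Each string is a measurable function of the sender's matrix and the earlier strings. Throughout this section $n$ is large, and

$$\text{Alice sends at most }c_0n^2\text{ bits},\quad\text{Bob sends at most }\beta n\text{ bits},\quad k\le\beta\le n^{1/96},\tag{3.1}$$

where $c_0=10^{-7}$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

We show that Bob cannot predict $W^j$ once $j$ exceeds $Ck\log j$. This is a linear analogue of pointer chasing [17]. The difficulty is that Alice's first message can already reveal a constant fraction of $Av$ for a typical $v$. We therefore follow Bob's whole conditional mean of $A$, rather than a single pointer.

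### 3.1. Preliminary

We use three standard facts.

**(F1)** The pairs $(A,B)$ that produce a given prefix of the transcript form a product set. Hence $A$ and $B$ are conditionally independent given the prefix, and a message of Bob does not change the conditional law of $A$.

**(F2)** For $n\ge4$, a random $X\in SO(n)$ with law $\pi$ can be coupled with a Haar matrix $X'$ so that

$$\mathbb E\|X-X'\|_F^2\le16\,n^{-1}\,\mathrm{KL}(\pi\,\|\,\mathrm{Haar}).$$

This is Talagrand's transport inequality. It follows from the Ricci curvature $(n-2)/4$ of $SO(n)$; see [15, 18].

**(F3)** Suppose that adaptive products with a Haar matrix $B$, or with $B^T$, have revealed $B$ on a subspace $Z$ with $\dim Z\le n-2$. If $v\perp Z$ is determined by these data, then $Bv$ is conditionally uniform on the sphere of radius $\|v\|$ in $(BZ)^\perp$.

**Lemma 3.1.** *Let $B$ be Haar. For fixed orthogonal $A,\tilde A$, fixed vectors $w,\tilde w$, and $l\le n/4$,*

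$$\big\|\langle(AB)^lw,(\tilde AB)^l\tilde w\rangle\big\|_{L^2}\le|\langle w,\tilde w\rangle|+3l^{3/2}n^{-1/2}\|w\|\|\tilde w\|.\tag{3.2}$$

*For a fixed unit vector $e$ and any integer $l\ne0$,*

$$\mathbb E|\langle e,B^le\rangle|\le2|l|^{3/2}n^{-1/2}.\tag{3.3}$$

*Proof.* Put $w_i=(AB)^iw$ and $\tilde w_i=(\tilde AB)^i\tilde w$. Let $P_i$ project onto

$$Z_i=\operatorname{span}(w_0,\dots,w_i,\tilde w_0,\dots,\tilde w_{i-1}).$$

The restriction of $B$ to $Z_i$ determines $\tilde w_i$ and $Z_{i+1}$. Write

$$\tilde w_{i+1}=\tilde ABP_i\tilde w_i+\tilde AB(I-P_i)\tilde w_i .$$

By (F3), the projection of the second term onto $Z_{i+1}$ has mean square at most $\|\tilde w\|^2(2i+3)/(n-2i-1)$. For $i<l$ this gives

$$\|P_{i+1}\tilde w_{i+1}\|_{L^2}\le\|P_i\tilde w_i\|_{L^2}+3(l/n)^{1/2}\|\tilde w\| .$$

Since $|\langle w_l,\tilde w_l\rangle|\le\|w\|\|P_l\tilde w_l\|$ and $\|w\|\|P_0\tilde w\|=|\langle w,\tilde w\rangle|$, we obtain (3.2).

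For (3.3) we may assume $1\le l\le n/2$. Apply the same argument to the vectors $B^ie$ and the spaces $\operatorname{span}(e,\dots,B^{i-1}e)$. The initial projection is zero, and each step adds at most $(l/(n-l))^{1/2}$. ∎

Next we let Alice append a few numbers to each message. The device is a form of correlation rounding [20].

**Lemma 3.2.** *Alice's messages can be extended, with Bob's messages unchanged, so that the transcript has at most $2c_0n^2$ bits and the following holds. If $T_t$ is the transcript through Alice's $t$-th message, and*

$$\lambda_t=\sup_{\|V\|_F=1}\operatorname{Var}(\langle A,V\rangle\mid T_t),$$

*then $\mathbb E\lambda_t\le2n^{-1/2}$ for $0\le t\le k$.*

*Proof.* The transcript $T_0$ is empty, and $\lambda_0=1/n$. After her $t$-th message, Alice repeats the following step. She selects a direction $V$ of largest conditional variance given the current transcript, and reveals $\langle A,V\rangle$ rounded to a multiple of $1/n$.

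The new conditional variance in this direction is at most $n^{-2}$. So the expected total conditional variance of $A$ decreases by at least the expected largest variance minus $n^{-2}$. This total lies between $0$ and $n$. Hence, after some deterministic number of at most $n^{3/2}$ steps, the expected largest variance is at most $2n^{-1/2}$. Alice stops there. Over all rounds she adds $O(\beta n^{3/2}\log n)$ bits. ∎

From now on we use the extended protocol and put

$$\bar A_t=\mathbb E[A\mid T_t],\qquad\Gamma_t=\bar A_tB .$$

These matrices are contractions, and $\Gamma_0=0$.

**Lemma 3.3.** *Let $R$ be a prefix of the transcript, possibly followed by one extra message of Bob with at most $3n$ bits. On an extended probability space there is a Haar matrix $B'$ such that:*

- *$B'$ is independent of $(A,R)$;*
- *$A$ and $(B,B')$ are conditionally independent given $R$;*
- *$\mathbb E\|B-B'\|_F^2\le64\beta$.*

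*Proof.* Given $A$, the variable $R$ is determined by Bob's messages. Since $A$ and $B$ are independent, the mutual information satisfies $I(B;R)\le I(B;R\mid A)\le4\beta n$. For each value of $R$, apply (F2) to the conditional law of $B$. Then sample $B'$ from this coupling, given $(B,R)$, with fresh randomness. The independence statements follow from (F1). ∎

### 3.2. Comparison between $W^j$ and $\Gamma_t^j$

The next lemma shows that, tested against vectors known to Bob, $A$ can be replaced by its conditional mean in every factor of $W^j$ at once. Define

$$\phi_t=\max_{j\le\beta}\ \sup_{\|x\|,\|y\|\le1}\ \mathbb E\big[\langle y,(W^j-\Gamma_t^j)x\rangle^2\ \big|\ T_t,B\big]^{1/2}.$$

**Lemma 3.4.** *For $0\le t\le k$ we have $\mathbb E\phi_t\le C\beta^{5/2}n^{-1/8}$.*

*Proof.* Let $\mathbb E_A$ denote integration over the law of $A$ given $T_t$, with all other variables fixed. The identity

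$$W^j-\Gamma_t^j=\sum_{l<j}W^l(A-\bar A_t)B\,\Gamma_t^{j-1-l}$$

gives $\phi_t\le\sum_{l<\beta}\chi_l$, where

$$\chi_l=\sup_{\|x\|,\|y\|\le1}\big(\mathbb E_A\langle y,W^l(A-\bar A_t)x\rangle^2\big)^{1/2}.$$

Fix $l$. The supremum over $y$ is a seminorm in $x$. Hence some $x$ in a fixed $\frac12$-net of the unit sphere attains at least $\chi_l/2$. The net has at most $5^n$ points, and $x$ is a function of $(T_t,B)$. We regard $x$ as an extra message of Bob, and take $B'$ from Lemma 3.3 with $R=(T_t,x)$.

Put

$$w=(A-\bar A_t)x,\qquad w_i=(AB')^iw,\qquad\psi_i=\|\mathbb E_Aw_iw_i^T\|^{1/2},\qquad\Delta=B-B' .$$

We have

$$W^lw=w_l+\sum_{i<l}W^{l-1-i}A\Delta w_i,\qquad\mathbb E_A\|\Delta w_i\|^2\le\|\Delta\|_F^2\,\psi_i^2 .$$

Therefore

$$\chi_l/2\le\psi_l+\|\Delta\|_F\sum_{i<l}\psi_i.\tag{3.4}$$

Let $\tilde A$ be a conditionally independent copy of $A$, and define $\tilde w$ and $\tilde w_i$ from it. Then

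$$\psi_i^4\le\|\mathbb E_Aw_iw_i^T\|_F^2=\mathbb E_{A,\tilde A}\langle w_i,\tilde w_i\rangle^2 .$$

Moreover, $\mathbb E_{A,\tilde A}\langle w,\tilde w\rangle^2\le\lambda_t\,\mathbb E_{\tilde A}\|\tilde w\|^2\le\lambda_t$. The matrix $B'$ is Haar and independent of $(R,A,\tilde A)$. Thus (3.2) and Lemma 3.2 give

$$\mathbb E\psi_i^4\le2\,\mathbb E\lambda_t+C\beta^3/n\le Cn^{-1/2}.$$

By (3.4) and the Cauchy–Schwarz inequality, $\mathbb E\chi_l\le C\beta^{3/2}n^{-1/8}$. Summing over $l$ completes the proof. ∎

### 3.3. The effect of one message

**Lemma 3.5.** *Let $0\le t<k$, and let $B'$ be a Haar matrix independent of $T_{t+1}$. Then $\|\bar A_{t+1}B'\bar A_{t+1}\|\le1/2$ with probability at least $1-2e^{-cn}$.*

*Proof.* The transcript takes at most $2^{2c_0n^2}$ values. So, except with probability $2^{-c_0n^2}$, the set of matrices $A$ compatible with it has Haar measure at least $2^{-3c_0n^2}$. A Haar matrix has mean zero, and (F2) then gives $\|\bar A_{t+1}\|_F^2\le48c_0n$.

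Split $\bar A_{t+1}=M_1+M_2$ according to its singular values, with $\|M_2\|\le1/8$ and $d=\operatorname{rank}M_1\le3072c_0n$. Take $\frac14$-nets of the unit spheres of the row and column spaces of $M_1$. Each has at most $9^d$ points.

For fixed unit vectors, $\mathbb P(\langle y,B'x\rangle>1/8)\le e^{-n/128}$. Since $81^d\le e^{n/256}$, we have $\|M_1B'M_1\|\le1/4$ except with probability $e^{-n/256}$. The terms containing $M_2$ contribute at most $1/4$. ∎

The following recursion is the key step. It says that one message, even a very long one, postpones the decay of the powers by only $2\ell$ steps.

**Lemma 3.6.** *Let $\ell\ge2$ be even, $\nu=2^{-\ell/2}$, $i\ge0$ and $i+2\ell\le\beta$. For $0\le t<k$,*

$$\mathbb E\|\Gamma_{t+1}^{i+2\ell}\|\le(1+3\nu)\,\mathbb E\|\Gamma_t^i\|+3\nu\,\mathbb E\|\Gamma_{t+1}^i\|+C\beta^5n^{-1/16}.$$

*Proof.* Let $R$ be the transcript just before Alice's $(t+1)$-st message, and take $B'$ from Lemma 3.3. Write

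$$\Gamma=\Gamma_t,\qquad\Gamma_+=\Gamma_{t+1},\qquad F=I-B^TB',\qquad\Theta=\bar A_{t+1}B'=\Gamma_+(I-F).$$

Then $\mathbb E\|F\|_F^2\le64\beta$. The new message is a function of $(A,R)$, so $B'$ is independent of $T_{t+1}$. By Lemma 3.5, $\|\Theta^\ell\|\le\nu$ except with probability $2e^{-cn}$.

*Step 1: the new message has little effect between factors of $F$.* Let $\mathcal X$ consist of the matrices $\Gamma^bF$ and $(\Gamma^T)^bF^T$ for $0\le b\le\ell$. Put

$$\mathcal E=\max_{X,Z\in\mathcal X}\ \max_{j\le\beta}\ \|Z^T(\Gamma_+^j-\Gamma^j)X\| .$$

The members of $\mathcal X$ are determined by $(R,B,B')$ and have Frobenius norm at most $\|F\|_F$. Given $(R,B,B')$, the law of $A$ is its law given $T_t$. Expanding $X$ and $Z$ in singular vectors, we obtain

$$\mathbb E\big[\|Z^T(W^j-\Gamma^j)X\|_F\ \big|\ R,B,B'\big]\le\|F\|_F^2\,\phi_t .$$

Conditioning on $(T_{t+1},B,B')$ gives the same bound for $W^j-\Gamma_+^j$, with $\phi_{t+1}$ in place of $\phi_t$. There are $O(\beta^3)$ triples $(X,Z,j)$. By Jensen's inequality, the Cauchy–Schwarz inequality and Lemma 3.4,

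$$\mathbb E\sqrt{\mathcal E}\le C\beta^{3/2}(\mathbb E\|F\|_F^2)^{1/2}(\mathbb E\phi_t+\mathbb E\phi_{t+1})^{1/2}\le C\beta^{13/4}n^{-1/16}.\tag{3.5}$$

*Step 2: a deterministic estimate.* Assume $\|\Theta^\ell\|\le\nu$, and put $\Phi=\Gamma_+^\ell-\Theta^\ell$. Telescoping in two ways gives

$$\Phi=\sum_{b=1}^{\ell}\Gamma_+^bF\,\Theta^{\ell-b}=\sum_{a=0}^{\ell-1}\Theta^{\ell-1-a}\,\Gamma_+F\,\Gamma_+^a .$$

Hence, for any unit vectors $x,y$, there are vectors $x_b,y_a$ of norm at most one with

$$\xi_+:=\Phi x=\sum_b\Gamma_+^bFx_b,\qquad\zeta_+:=\Phi^Ty=\sum_a(\Gamma_+^T)^aF^Ty_a .$$

Define $\xi$ and $\zeta$ by the same sums, with the same $x_b,y_a$ and with $\Gamma$ in place of $\Gamma_+$. Expanding the double sums shows that each of

$$|\langle\zeta_+,\Gamma_+^i\xi_+\rangle-\langle\zeta,\Gamma^i\xi\rangle|,\qquad|\langle\xi,\xi-\xi_+\rangle|,\qquad|\langle\zeta,\zeta-\zeta_+\rangle|$$

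is at most $\ell^2\mathcal E$. In particular,

$$\|\xi\|^2\le\|\xi_+\|^2+2\langle\xi,\xi-\xi_+\rangle\le1+3\nu+2\ell^2\mathcal E,$$

and the same bound holds for $\|\zeta\|^2$. It follows that

$$\|\Phi\Gamma_+^i\Phi\|\le(1+3\nu)\|\Gamma^i\|+3\ell^2\mathcal E .$$

Furthermore,

$$\Gamma_+^{i+2\ell}=\Phi\Gamma_+^i\Phi+\Theta^\ell\Gamma_+^{i+\ell}+\Gamma_+^{i+\ell}\Theta^\ell-\Theta^\ell\Gamma_+^i\Theta^\ell .$$

Consequently

$$\|\Gamma_+^{i+2\ell}\|\le(1+3\nu)\|\Gamma^i\|+3\nu\|\Gamma_+^i\|+3\ell^2\mathcal E .$$

The left-hand side is at most one, so the last term may be replaced by its square root. Taking expectations and using (3.5) proves the lemma. ∎

### 3.4. Decay of predictions

**Theorem 3.7.** *Assume (3.1), and let $j$ be an integer with $24k\log_2(64j)\le j\le\beta$. If $x,y$ are vectors of norm at most one, determined by $B$ and the transcript, then*

$$\mathbb E|\langle y,W^jx\rangle|\le2^{-j/16}+C\beta^6n^{-1/16}.$$

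*Proof.* Take $\ell=2\lceil\log_2(32j)\rceil$. Then $\ell\ge10$, $\nu\le1/(32j)$ and $j\ge12k\ell$. Put $\Lambda=2^{\ell/4}$, and let $\delta$ be the last term in Lemma 3.6. The numbers $G_t(m)=\mathbb E\|\Gamma_t^{2\ell m}\|$ satisfy

$$G_{t+1}(m+1)\le(1+3\nu)G_t(m)+3\nu G_{t+1}(m)+\delta$$

as long as $2\ell(m+1)\le j$. Also $G_t(0)=1$, and $G_0(m)=0$ for $m\ge1$. Since $1+3\nu+3\nu\Lambda^2\le5\le\Lambda$, induction on $m$ gives

$$G_t(m)\le\Lambda^{2t-m}+m(1+6\nu)^m\delta .$$

With $m=\lfloor j/(2\ell)\rfloor$ we obtain

$$\mathbb E\|\Gamma_k^j\|\le2^{\ell(2k+1)/4-j/8}+2j\delta\le2^{-j/16}+2j\delta .$$

Finally, $\mathbb E|\langle y,W^jx\rangle|\le\mathbb E\|\Gamma_k^j\|+\mathbb E\phi_k$, and Lemma 3.4 bounds the last term. ∎

## 4. The lower bound for optimal control

### 4.1. The hard problems

Let $n=\lfloor N/2\rfloor$. Identify $\mathbb R^n\times\mathbb R^n$ and $\mathbb R^n$ with subspaces of $\Pi_NU$ and $\Pi_NY$. For $A\in SO(n)$ put

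$$S_A(u_1,u_2)=\sigma(u_2-Au_1)/\sqrt2,$$

and extend it by zero. Then $S_A\in\mathfrak B_N(\sigma)$.

Take $y_d=0$ and fix a unit vector $e\in\mathbb R^n$. For $B\in SO(n)$ define

$$\theta_B(u)=-\langle e,x\rangle\quad\text{if }u=(Bx,x)/\sqrt2,\qquad\theta_B(u)=+\infty\quad\text{otherwise}.$$

On this subspace, $\|u\|=\|x\|$ and $S_Au=\frac\sigma2(I-W)x$. The optimality condition is therefore

$$\Big(\alpha I+\frac{\sigma^2}4(2I-W-W^{-1})\Big)x^*=e .$$

Define $\rho\in(0,1)$ by $\rho+\rho^{-1}=2+4/L^2$. Then $e^{-2/L}\le\rho\le e^{-1/L}$. The Fourier series of the Poisson kernel gives

$$x^*=c_*z,\qquad z=\sum_{i\in\mathbb Z}\rho^{|i|}W^ie,\qquad c_*=\frac1{\alpha\sqrt{1+L^2}}.\tag{4.1}$$

Testing the optimality condition with $x^*$ shows that $\|w^*\|_\alpha^2=c_*\langle e,z\rangle$.

### 4.2. Proof of Theorem 1.2

Suppose that $P\le cN^2$ and $k<cK/\log K$. We choose $c$ small first and then $C$ large. Let $A,B$ be independent Haar matrices.

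*The protocol.* Alice runs the offline stage on $S_A$ and sends the $P$ bits. Bob runs the online stage with $\theta_B$. For each call he proceeds as follows.

1. He projects the input onto the relevant finite-dimensional subspace and normalizes it.
2. He sends the nearest point of a $\tau/(2L)$-net of the unit ball, together with one bit selecting $S_A$ or $S_A^*$.
3. Alice applies $S_A/\sigma$ or its adjoint, and returns the nearest point of such a net.
4. Bob restores the scale.

This defines a solver of tolerance $\tau$. Each call takes $O(n\log(3L/\tau))$ bits in each direction.

Fix the shared random numbers so that (1.5) holds with probability at least $2/3$ over $(A,B)$. We obtain a protocol with $k+1$ messages of Alice. It satisfies (3.1) with $\beta=C_1K\log(3L/\tau)$, where $C_1$ is a large absolute constant.

Projecting $\hat u$ onto the domain of $\theta_B$ does not increase its error. So we may write $\hat u=c_*(B\hat z,\hat z)/\sqrt2$, where $\hat z$ is known to Bob.

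*A test vector.* Put

$$J=\lceil K/8\rceil,\qquad M=\lceil L\rceil,\qquad\zeta=\sum_{j=J}^{J+M-1}W^je .$$

Then $J+M\le2K$ and $\rho^{J+M}\ge e^{-3}\varepsilon^{1/4}$. The matrix $W$ is Haar, so (3.3) gives, for $0\le j\le2K$,

$$\mathbb E|\langle z,W^je\rangle-\rho^j|\le CK^{5/2}n^{-1/2},\qquad\mathbb E\big|\|\zeta\|^2-M\big|\le2M^{7/2}n^{-1/2}.$$

By Markov's inequality and the assumption on $N$, with probability at least $0.9$,

$$\langle e,z\rangle\le2,\qquad\|\zeta\|^2\le2M,\qquad\langle z,\zeta\rangle\ge\tfrac12e^{-3}\varepsilon^{1/4}M.\tag{4.2}$$

Every $j$ in the sum defining $\zeta$ satisfies $24(k+1)\log_2(64j)\le j\le\beta$. Apply Theorem 3.7 with $x=e$ and $y=\hat z/\|\hat z\|$, taking $y=0$ if $\hat z=0$. Since $L\ge C$ and $N$ is large,

$$\mathbb E|\langle y,\zeta\rangle|\le M\big(2^{-K/128}+C\beta^6n^{-1/16}\big)\le\varepsilon/10 .$$

Thus, with probability at least $0.9$,

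$$|\langle\hat z,\zeta\rangle|\le\varepsilon\|\hat z\|.\tag{4.3}$$

*The contradiction.* There is an outcome for which (1.5), (4.2) and (4.3) all hold. By (4.1), $\|w^*\|_\alpha^2\le2c_*\le4M\alpha c_*^2$. Hence

$$\|z\|\le2\sqrt M,\qquad\|\hat z-z\|\le2\varepsilon\sqrt M,\qquad\|\hat z\|\le4\sqrt M .$$

It follows that

$$\tfrac12e^{-3}\varepsilon^{1/4}M\le\langle z-\hat z,\zeta\rangle+\langle\hat z,\zeta\rangle\le7\varepsilon M .$$

This is false for $\varepsilon\le c$. ∎

**Remark 4.1.** The proof uses the solver only through the lengths of the messages. Each call may therefore be replaced by any map that depends on $S$ but not on $\theta$, provided that its input and output have $O(N\log(3L/\tau))$ bits. Examples are the unconstrained control subproblem of the ADMM, and a neural operator or learned preconditioner of unlimited size. The theorem then bounds from below the depth of any unrolled scheme that alternates such maps with operations involving $\theta$.

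### 4.3. Realization by diffusion equations

Let $\Omega=(0,1)^3$. For a measurable conductivity $\kappa$ that is bounded above and below by positive constants, let $S_\kappa:\mathbb R^{2n}\to L^2(\Omega)$ be the solution operator of

$$-\nabla\cdot(\kappa\nabla y)+y=\sum_{i=1}^{2n}u_if_i\ \text{ in }\Omega,\qquad\kappa\,\partial_{\mathbf n}y=0\ \text{ on }\partial\Omega .$$

**Proposition 4.2.** *For the parameters of Theorem 1.2, there are fixed actuators $f_i\in L^2(\Omega)$ with disjoint supports such that the theorem holds, with other constants, on the class $\{S_\kappa:\|S_\kappa\|\le2\sigma\}$. No bound on the contrast of $\kappa$ is imposed.*

*Proof.* We use the closure theorem of [3]: every Dirichlet form on $L^2(\Omega)$ that vanishes on constants is a Mosco limit of forms $\int\kappa|\nabla y|^2$. The resolvents then converge strongly. Since the control space has finite dimension, the solution operators converge in norm.

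Put $M=S_A/\sigma\in\mathbb R^{n\times2n}$ and let $t>0$ be small. Choose separated cells $\omega_i^\pm$ of volume $a=t^3$ for $i\le2n$, and $O_j^\pm$ of volume $b=1/(4n)$ for $j\le n$. Put

$$f_i=f_0\,\frac{\chi_{\omega_i^+}-\chi_{\omega_i^-}}a,\qquad f_0=\sigma n\sqrt{b/2}.$$

Consider the Dirichlet form

$$\frac t{ab}\sum_{i,j}\ \sum_{\varsigma,\varsigma'=\pm1}(1+\varsigma\varsigma'M_{ji})\int_{\omega_i^\varsigma}\int_{O_j^{\varsigma'}}\big(y(x)-y(x')\big)^2\,dx'\,dx .$$

The corresponding state equals $\pm y_i$ on $\omega_i^\pm$, equals $\pm z_j$ on $O_j^\pm$, and vanishes elsewhere. These values solve

$$(a+2nt)y-2tM^Tz=f_0u,\qquad(b+4nt)z=2tMy .$$

As $t\to0$, we have $a\|y\|^2\to0$ and $\sqrt{2b}\,z\to\sigma Mu$, uniformly in $A$ and in unit vectors $u$.

Embed $\mathbb R^n$ isometrically in $L^2(\Omega)$ through the functions $(\chi_{O_j^+}-\chi_{O_j^-})/\sqrt{2b}$. Put $\delta=\min(\tau,\varepsilon)/4$. For one fixed small $t$, each $A$ then has a conductivity with $\|S_\kappa-S_A\|\le\delta\sqrt\alpha$. By compactness of $SO(n)$, finitely many conductivities suffice.

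A solver of tolerance $\tau/2$ for $S_A$ is a solver of tolerance $\tau$ for $S_\kappa$. By strong monotonicity, the two optimal pairs differ by at most $\delta\|w^*\|_\alpha$. Hence an $\varepsilon$-accurate method for $S_\kappa$ gives a $2\varepsilon$-accurate method for $S_A$, and Section 4.2 applies. ∎

## 5. Extension: fixed constraints and smoothing operators

### 5.1. Fixed constraints

For fixed $\theta$ we use the classical reduction from preprocessing to many independent instances [5, 28]. It requires an exponentially small success probability for one instance.

**Lemma 5.1.** *Let $W\in SO(N)$ be Haar, conditioned on its values on a subspace of dimension at most $d$. Let $e$ be an independent uniform unit vector. Suppose that a procedure receives $e$, makes $k$ exact products with $W$ or $W^T$, and returns $\hat x$. If $j>k$, $0<\delta<1$ and $d+j\le c\delta^2N$, then*

$$\mathbb P\big(|\langle\hat x,W^je\rangle|>2j^2\delta\|\hat x\|\big)\le Cj\,e^{-c\delta^2N}.$$

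*Proof.* We may assume $\|\hat x\|=1$. After the procedure ends, make $j$ further products to reveal $We,\dots,W^je$.

Let $G_t$ be the partial isometry known after $t$ products, extended by zero. A product that gives new information changes it to

$$G_{t+1}=G_t+gq^T\qquad\text{or}\qquad G_{t+1}=G_t+qg^T,$$

according as it uses $W$ or $W^T$. Here $q$ is the normalized new component of the input, and $g$ is uniform as in (F3).

Let $Z_t$ be spanned by the initial and final spaces of $G_t$, by $e$ and $q$, and by $\hat x$ if $t\ge k$. Its dimension is $O(d+j)$. By concentration on the sphere, outside an event of the stated probability we have $\|G_0e\|\le\delta$, and each $g$ has a projection of norm at most $\delta$ onto the corresponding $Z_t$.

For a product with $W$, this gives $\|G_{t+1}g\|\le\delta$, and we have

$$G_{t+1}^{i+1}-G_{t+1}G_t^i=\sum_{a=1}^iG_{t+1}^a\,gq^T\,G_t^{i-a}.$$

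For a product with $W^T$, we have $|\langle g,G_t^ae\rangle|\le\delta$ for all $a\ge0$, so $\|G_{t+1}^ie-G_t^ie\|\le i\delta$. In both cases

$$\|G_{t+1}^{i+1}e\|\le\|G_t^ie\|+i\delta .$$

Induction yields $\|G_k^je\|\le\|G_k^{k+1}e\|\le j^2\delta$.

Each of the last $j$ products changes $\langle\hat x,G_t^je\rangle$ by at most $j\delta$. This follows by telescoping, since $|\langle\hat x,g\rangle|\le\delta$ and $\|G_{t+1}g\|\le\delta$. At the end, $G_{k+j}^je=W^je$. ∎

*Proof of Theorem 1.3.* Take $S=\frac\sigma2(I-W)$ on $\mathbb R^N$ with $W$ Haar, and let $y_d=e$ be a uniform unit vector. In the box-constrained case, multiply the target by a fixed small factor. The unconstrained solution is then feasible for all $W$ and $e$, and (1.5) is invariant under this scaling. So it suffices to treat $\theta=0$.

Comparison with $u=0$ gives $\|w^*\|_\alpha\le1$. As in (4.1),

$$\sqrt\alpha\,u^*=b\sum_{j\ge0}\rho^j(W^j-W^{-j-1})e,\qquad b=\frac{L(1-\rho)}{2\sqrt{1+L^2}}\in\Big[\frac1{8L},\frac{1-\rho}2\Big].$$

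Suppose that $k<\frac1{16}L\log(1/\varepsilon)$. Put $J=k+1$ and $Q=\lceil1/\varepsilon\rceil$. Then $J\le Q$, $b\rho^J\ge\varepsilon^{3/4}/8$ and $\rho^Q\le\varepsilon$. Let $\mathcal U$ be the event that

$$|\langle\hat u,W^Je\rangle|>\varepsilon^2\|\hat u\|\qquad\text{or}\qquad|\langle e,W^ie\rangle|>\varepsilon^2\ \text{ for some }1\le i\le2Q .$$

Outside $\mathcal U$, the series gives $\sqrt\alpha\langle u^*,W^Je\rangle\ge\varepsilon^{3/4}/8-2\varepsilon$. If (1.5) also holds, the same quantity is at most $\varepsilon+2\varepsilon^2$. These bounds are incompatible for small $\varepsilon$. Hence success implies $\mathcal U$, an event that is decided by at most $3Q$ products.

Fix the shared random numbers so that the success probability over $(W,e)$ is at least $2/3$. Run the method on $m=\lfloor c\varepsilon^9N\rfloor\ge1$ independent targets, with the same $W$. By Jensen's inequality, all runs succeed with probability at least $(2/3)^m$.

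Now replace the stored string by a fixed one, and reveal the products that decide $\mathcal U$ run by run. Apply Lemma 5.1 with $\delta=\varepsilon^4/32$ and $d=3Qm$. We apply it once to the method, and for each $i\le2Q$ to the procedure that returns $e$ without any product. Conditionally on the earlier runs, $\mathcal U$ has probability at most

$$CQ^2e^{-c\varepsilon^8N}\le e^{-c\varepsilon^8N/2},$$

where we used $\varepsilon^8N\ge\varepsilon^{-2}$. A union bound over the stored strings gives

$$(2/3)^m\le2^Pe^{-c\varepsilon^8Nm/2}.$$

Thus $P\ge c\,\varepsilon^{17}N^2>\varepsilon^{18}N^2$, a contradiction. ∎

### 5.2. Smoothing operators

*Proof of Corollary 1.4.* For part 1, let $N=2^l$. Write

$$\Pi_NS\Pi_N=\sum_{i=0}^lS_i,\qquad S_0=\Pi_1S\Pi_1,\qquad S_i=\Pi_{2^i}S\Pi_{2^i}-\Pi_{2^{i-1}}S\Pi_{2^{i-1}}\quad(i\ge1).$$

Then $\|S-\Pi_NS\Pi_N\|\le2N^{-\gamma}$ and $\|S_i\|\le C2^{-i\gamma}$.

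Round $S_i$ to within $2^{i-l}N^{-\gamma}$ in operator norm, using a net in a space of dimension $4^i$. This takes $C4^i(1+l-i)$ bits, and hence $CN^2$ bits in total. The resulting operator and its adjoint satisfy (1.2) with $\eta=4N^{-\gamma}$. So $P$ bits give $\eta\le CP^{-\gamma/2}$, where the zero surrogate is used for bounded $P$. Theorem 1.1 applies.

For the lower bounds, note that $\mathfrak B_N(\sigma)\subset\mathfrak S_\gamma$ whenever $\sigma\le N^{-\gamma}$. Part 2 is Theorem 1.2 with $N=\lceil C\sqrt P\rceil$ and $\sigma=N^{-\gamma}$.

For part 3, choose a large constant $L_0>16C_0$, and put

$$\varepsilon=L_0^{-2},\qquad\sigma=L_0\sqrt\alpha,\qquad N=\lfloor\sigma^{-1/\gamma}\rfloor .$$

For small $\alpha$, Theorem 1.3 gives $P>\varepsilon^{18}N^2\ge c_1\alpha^{-1/\gamma}$. ∎

## 6. Conclusions and perspectives

Learned operators that satisfy (1.2) enlarge the admissible step sizes of a primal-dual method while preserving convergence to the exact optimal control. Under the assumptions of Theorem 1.2 and Corollary 1.4, this use of a stored model is optimal up to a logarithmic factor among all ways of pre-training.

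Three questions remain open. First, Theorem 1.2 loses a factor $\log K$ and requires $N$ to be a large power of $L/\varepsilon$. The sharp trade-off for models far below the size $\alpha^{-1/\gamma}$ is therefore not determined. Second, for box constraints we identify the critical model size, but Theorem 1.3 does not give the sharp number of solves below it. Third, condition (1.2) is uniform, and we have not addressed how to certify it for a trained network.
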